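# Bagging Is Optimal in Probability: The Exact Tail Exponent of the Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging is a standard remedy for unstable model selection, but it has not been known how reliably it competes with the best of $M$ candidate models. We settle this question for bounded exp-concave losses, with no assumption on the distribution. With probability $1-\delta$, bagged empirical risk minimization has excess risk $O\big((\log M+\delta^{-1/\gamma-o(1)})/n\big)$. Here $\gamma=n/m$ for bootstrap samples of size $m$, and $\gamma=n/m-1$ for subsamples. At every fixed confidence level bagging therefore attains the optimal rate $\log M/n$, which neither a single minimizer nor exponential weighting does. The number of resamples required is $\delta^{-1/\gamma-o(1)}$, independently of $n$ and $M$. We also prove that both exponents are exact.

## 1 Introduction

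Bagging runs a learning algorithm on several random resamples of the data and averages the results. Breiman (1996a,b) proposed it for unstable procedures, of which choosing the model with the smallest training error is the basic example.

The cost of this instability is well understood. A rule that selects one of $M$ candidates from $n$ observations can lose $\sqrt{\log M/n}$ against the best of them, while suitable averages lose only $\log M/n$. Averaging alone does not make the better rate reliable, however. Exponential weighting attains it in expectation, and still loses $1/\sqrt n$ on a constant fraction of data sets. The two facts are compatible because an average can beat every candidate, so that good data sets compensate for bad ones. The procedures known to be reliable were designed for the purpose.

In this paper we determine how reliable ordinary bagging is. Suppose it uses $B$ resamples of size $m$, with $m$ proportional to $n$. We show that for every $T$ above a constant multiple of $\log M$,
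$$\mathbb P\big(\text{excess risk}>T/n\big)\le \min(T,B)^{-\gamma+o(1)},$$
where $\gamma=n/m$ for sampling with replacement and $\gamma=n/m-1$ for sampling without replacement. A problem with two candidates gives a matching lower bound whenever $n\ge 2T^2$.

The number of candidates thus determines where the tail begins, and the resampling scheme determines how fast it decays. Breiman's bootstrap and half-sampling both have exponent one.

## 2 Related work

The optimal rate $\log M/n$ for model selection aggregation is due to Tsybakov (2003). Juditsky et al. (2008) attain it in expectation by mirror averaging, and show that no rule which selects a single candidate can do so. Høgsgaard et al. (2026) have recently proved that exponential weighting is optimal in expectation as well.

Guarantees in probability are more delicate. Audibert (2007) showed that progressive mixtures have suboptimal deviations. Lecué & Mendelson (2013) showed that exponential weighting at any fixed temperature can have excess risk of order $1/\sqrt n$ with constant probability. Optimality in probability is achieved by the star algorithm (Audibert, 2007), by the two-stage method of Lecué & Mendelson (2009), and by $Q$-aggregation (Lecué & Rigollet, 2014). Each of these optimizes over combinations of candidates.

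For resampled averages, the usual oracle inequalities come from Jensen's inequality, as in the analysis of aggregated hold-out by Maillard et al. (2021). In our setting this gives $\sqrt{\log M/n}$, and we know of no better bound in probability for bagging. Larsen (2023) proves that bagging is an optimal PAC learner for realizable classification, where some candidate makes no errors. Like him, we use permutation symmetry to pass from random resamples to structured ones. Bühlmann & Yu (2002) compute the limit law of a bagged threshold decision, and our lower bound is a moderate deviation version of their example.

Several other ingredients of our proof are classical. The gain from averaging is the ambiguity of Krogh & Vedelsby (1995). The box argument in Proposition 4 is of the kind used by Erdős (1964). Proposition 6 combines a Cramér-type change of measure with Vitali's covering argument and region growing (Leighton & Rao, 1999). Its conclusion is related to rank verification in exponential families (Hung & Fithian, 2019), where an apparent winner can be confirmed without a correction for multiplicity.

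## 3 Model selection aggregation

We observe a data set $D=(Z_1,\dots,Z_n)$ of independent draws from an unknown distribution $P$. We are given a fixed dictionary $F$ of $M\ge2$ predictors, and a loss $\ell(f,z)$ defined for $f$ in its convex hull. For $f\in F$ we write $\ell_f=\ell(f,\cdot)$ and assume $0\le\ell_f\le1$. The risk is $R(f)=\mathbb E\,\ell(f,Z)$.

Our only other assumption is that the loss is curved. For some $\kappa\in(0,1]$, every probability vector $w$ on $F$ and every $z$,
$$\ell\Big(\sum_f w_ff,z\Big)\le\sum_fw_f\ell_f(z)-\frac\kappa2\sum_{f,g}w_fw_g\big(\ell_f(z)-\ell_g(z)\big)^2. \tag{1}$$

The squared loss with predictions and responses in $[0,1]$ satisfies (1) with $\kappa=1/4$. More generally, suppose $e^{-\zeta\ell(\cdot,z)}$ is concave for some $\zeta\in(0,1]$. Every random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\zeta(\xi-\mathbb E\xi)}\ge1+\zeta^2\operatorname{Var}(\xi)/(2e)$, and taking logarithms gives (1) with $\kappa=\zeta/11$.

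It is convenient to measure risks on the scale of sums. For $f,g\in F$ we set
$$\Delta_f=n\Big(R(f)-\min_FR\Big),\qquad \sigma(f,g)^2=n\operatorname{Var}\big(\ell_f(Z)-\ell_g(Z)\big).$$
Note that $\sigma$ is a pseudometric on $F$.

## 4 Algorithm

We study bagging in its standard form. This section fixes the notation.

### 4.1 Resampling

A resample is a vector of indices $\mathbf i=(i_1,\dots,i_m)$ from $\{1,\dots,n\}$, drawn independently of the data in one of two ways.

**Bootstrapping** draws the indices uniformly with replacement. In this case we set $\gamma=n/m$.

**Subsampling** draws them uniformly without replacement. In this case we set $\gamma=n/m-1$.

In both cases $\gamma$ is essentially the ratio of the variance added by resampling to the variance already present in the data. We assume $1/\Gamma\le\gamma\le\Gamma$ for a constant $\Gamma\ge1$, so that $q=m/n$ lies in $[1/(1+\Gamma),\Gamma]$. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given $D$.

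### 4.2 Selection and prediction

A resample selects the element of $F$ that minimizes
$$S(f)=\frac nm\sum_{l=1}^m\ell_f(Z_{i_l}),$$
with ties broken by a fixed ordering of $F$. Let $\pi_D$ be the law of the selected element given $D$. It is unchanged when the data are permuted.

Bagging draws $B$ independent resamples, which select $\hat f_1,\dots,\hat f_B$, and returns $\bar f=B^{-1}\sum_b\hat f_b$. We allow $B=\infty$, meaning $\bar f=\sum_f\pi_D(f)f$. The excess risk is $\mathcal E=R(\bar f)-\min_FR$.

## 5 Optimality in probability

In this section we find the tail of $\mathcal E$. In particular we establish the following property.

**Definition 1.** A procedure is *optimal in probability* if for every $\delta>0$ there is a constant $C(\delta)$ such that $\mathbb P(\mathcal E>C(\delta)\log M/n)\le\delta$ for all $n$, $F$ and $P$.

The argument has four steps. Bagging can fail only if nearly all resamples agree on a small cluster of poor candidates. Only a few clusters can plausibly attract such agreement, however large $M$ is. Agreement forces one cluster to lead the others by many standard deviations. Finally, such a lead is about as unlikely as a single Gaussian deviation of the same size.

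We use the constants
$$\omega=\tfrac12\,4^{-\Gamma},\quad J=\lceil2/\omega\rceil,\quad\alpha=\frac\omega{2J},\quad A=2^J(\Gamma+1),$$
$$K=\frac{88}{\kappa\alpha},\quad K_1=(2J+1)^2K^{2J+2},\quad\theta=\frac1{12K_1^2},\quad C_0=\frac4{c_0\theta^2},$$
where $c_0=c_0(\Gamma)\le1$ comes from Lemma 10 in Appendix A.

Fix $a\in(0,1/100)$, and numbers $\tau$ and $T$ with $\tau\le T\le n$ and $T\ge C_0\log M$. In the propositions below, $\tau$ is assumed to exceed a threshold depending only on $(\Gamma,\kappa,a)$. Terms $o(1)$ tend to zero as $\tau\to\infty$, uniformly in everything except these three parameters.

An event is *negligible* if its probability is at most $C_p\tau^{-p}$ for every $p$, with $C_p$ depending only on $(p,\Gamma,\kappa,a)$. We will freely take unions of polynomially many (in $\tau$) such events. Put $\lambda=(\log\tau)^2$. If $W$ is a sum of independent centered variables bounded by a constant, Bernstein's inequality gives
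$$|W|\le\lambda\big(\sqrt{\operatorname{Var}W}+1\big)\quad\text{outside a negligible event.}\tag2$$

We measure how misleading a resample is by
$$Q=\max_{f,g\in F}\Big\{(\Delta_f-\Delta_g)-\big(S(f)-S(g)\big)-\theta\sigma(f,g)^2\Big\}.$$
Let $\bar Q$ be the average of $Q$ over the $B$ resamples, or $\mathbb E^*Q$ if $B=\infty$. Lemma 10 gives $\mathbb Ee^{c_0\theta Q}\le M^2$, and Jensen's inequality gives the same for $\bar Q$. By the choice of $C_0$, the events $\{Q>\theta T\}$ and $\{\bar Q>\theta T\}$ have probability at most $e^{-c_0\theta^2T/2}$, so they are negligible.

**Definition 2.** Elements $f,g\in F$ are *neighbors* if
$$\max\{\Delta_f,\Delta_g,\sigma(f,g)^2\}\le K\min\{\Delta_f,\Delta_g\}.$$
Let $\varepsilon=\tau^{9a-1}$. An element $f$ is an *anchor* for $D$ if $\Delta_f\ge T/2$ and
$$\pi_D\{g: g\text{ is not a neighbor of }f\}\le\alpha,\qquad\pi_D\{g:\sigma(f,g)>\Delta_f\tau^{-4a}\}\le\varepsilon.\tag3$$

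If $f$ and $g$ are joined by a chain of at most $2J+1$ steps between neighbors, the triangle inequality gives
$$\Delta_g/K_1\le\Delta_f\le K_1\Delta_g,\qquad\sigma(f,g)^2\le K_1\Delta_g.\tag4$$

The first proposition is the only place where the curvature of the loss is needed.

**Proposition 3.** *If $B\ge\tau$, then the event that $\mathcal E>T/n$ and $D$ has no anchor is negligible.*

*Proof.* Let $w$ be the empirical law of $\hat f_1,\dots,\hat f_B$, or $\pi_D$ if $B=\infty$. Put $z=\sum_gw_g\Delta_g$ and $v(f)=\sum_gw_g\sigma(f,g)^2$. By (1),
$$n\mathcal E\le z-\frac\kappa2\sum_fw_fv(f).$$
Suppose $\mathcal E>T/n$ and $\bar Q\le\theta T$. Then $z>T$ and $\sum_fw_fv(f)\le2z/\kappa$.

A resample that selects $g$ has $\Delta_g\le\Delta_f+\theta\sigma(f,g)^2+Q$ for every $f$. Averaging over the resamples gives
$$z\le\Delta_f+\theta v(f)+\theta z\qquad\text{for every }f\in F.$$
Let $G$ be the set of $g$ with $v(g)\le Kz/2$ and $\Delta_g\le Kz/2$. The last display shows that $\Delta_g\ge z/2$ on $G$, and Markov's inequality gives $w(G^c)\le6/(\kappa K)$.

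The elements $f\in G$ with $v(f)\le8z/\kappa$ have $w$-mass at least $1/2$. Fix one of them. Every $g\in G$ with $\sigma(f,g)^2\le Kz/2$ is a neighbor of $f$, so its non-neighbors have $w$-mass at most $22/(\kappa K)=\alpha/4$. Moreover,
$$w\{g:\sigma(f,g)>\Delta_f\tau^{-4a}\}\le\frac{32\tau^{8a}}{\kappa z}\le\frac\varepsilon4.$$
Call $f$ *central* if $\Delta_f\ge T/2$ and (3) holds with $w,\alpha/4,\varepsilon/4$ in place of $\pi_D,\alpha,\varepsilon$. We have shown that central elements have $w$-mass at least $1/2$. If $B=\infty$ they are anchors, and we are done.

If $B<\infty$, symmetry and Markov's inequality bound the remaining probability by twice the probability that $\hat f_1$ is central but not an anchor. Condition on $D$ and $\hat f_1$. For this to happen, one of the two sets in (3) must have $\pi_D$-mass above its limit $x\in\{\alpha,\varepsilon\}$, and yet receive at most $xB/4\le x(B-1)/2$ of the other $B-1$ selections. By Chernoff's bound this has probability at most $e^{-x(B-1)/8}\le e^{-\tau^{9a}/16}$. ∎

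We cannot afford a union bound over the $M$ possible anchors. The next proposition replaces $M$ by a power of $\tau$. It uses the fact that a resample leaves out a constant fraction of the data, which allows us to replace the whole data set, one block at a time, without moving the anchor far.

**Proposition 4.** *There are deterministic $c_1,\dots,c_N\in F$, with $N\le\tau^A$ and $\Delta_{c_k}\ge T/2$, and events $E_1,\dots,E_N$ determined by $D$, with the following properties.*

1. *Each $E_k$ has probability at least $\tau^{-A}$.*
2. *On $E_k$, some anchor for $D$ is joined to $c_k$ by a chain of at most $2J$ steps between neighbors.*
3. *The probability that $D$ has an anchor and no $E_k$ occurs is at most $\tau^{-\Gamma}$.*

*Proof.* Let $f^\circ(D)$ be the first anchor for $D$ in the ordering of $F$. Let $E$ be a permutation invariant event of probability $\delta>\tau^{-\Gamma}$ on which an anchor exists.

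The expected fraction of indices omitted by a resample is $(1-1/n)^m$ or $1-q$, and both are at least $2\omega$. With probability at least $\omega$, then, a resample omits at least $\omega n$ indices. Conditioned on this, and for any $D\in E$, it selects a non-neighbor of $f^\circ(D)$ with probability at most $\alpha/\omega=1/(2J)$. Hence some fixed index vector $\mathbf i$ omits at least $\omega n$ indices and satisfies
$$\mathbb P\big(D\in E,\ \mathbf i\text{ selects a non-neighbor of }f^\circ(D)\big)\le\frac\delta{2J}.$$

Partition $\{1,\dots,n\}$ into $J$ blocks of size at most $\lceil n/J\rceil\le\omega n$. For each $j$, relabel $\mathbf i$ to obtain a vector $\mathbf i^j$ that omits block $j$. By permutation invariance, $\mathbf i^j$ obeys the same bound. Let $E'$ be the part of $E$ on which every $\mathbf i^j$ selects a neighbor of $f^\circ(D)$. Then $\mathbb P(E')\ge\delta/2$.

Let $D'$ be an independent copy of $D$, and form the $2^J$ data sets that take each block from either $D$ or $D'$. Applying the Cauchy–Schwarz inequality once for each block shows that all of them lie in $E'$ with probability at least $(\delta/2)^{2^J}\ge\tau^{-A}$.

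If two data sets in $E'$ differ only in block $j$, then $\mathbf i^j$ selects the same element from both, so their first anchors have a common neighbor. When all $2^J$ data sets lie in $E'$, changing one block at a time therefore joins $f^\circ(D)$ to $f^\circ(D')$ in $2J$ steps. Fixing a suitable value of $D'\in E$ gives an element $c=f^\circ(D')$ for which the event
$$E\cap\{f^\circ(D)\text{ is joined to }c\text{ in at most }2J\text{ steps}\}$$
has probability at least $\tau^{-A}$.

This event is again permutation invariant. Starting from the event that an anchor exists, we remove such events until the remainder has probability at most $\tau^{-\Gamma}$. The removed events are disjoint, so there are at most $\tau^A$ of them. ∎

We now attach a score to the cluster around each $c_k$. Let $c_0$ minimize the risk over $F$, and write $z_k=\Delta_{c_k}$ and $\sigma_{jk}=\sigma(c_j,c_k)$. Put $\mathcal B_0=\{c_0\}$, and $\mathcal B_k=\{g:\sigma(g,c_k)\le z_k\tau^{-3a}\}$ for $k\ge1$. For $0\le k\le N$ define
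$$U_k=\min_{g\in\mathcal B_k}S(g)-S(c_k),\qquad\beta_k=z_k+\mathbb EU_k,$$
$$h_k=\ell_{c_k}-R(c_k),\qquad L_k=\beta_k+\sum_{i=1}^nh_k(Z_i).$$
The deterministic number $\beta_k$ is the scaled excess risk of $c_k$, corrected for overfitting within its cluster. Note that $\beta_0=0$. With $s^2=2(1-10a)\gamma\log\tau$, we say that an index $k\ge1$ *leads* if
$$L_j-L_k\ge s\sigma_{jk}-(\beta_j+\beta_k)\tau^{-a}\qquad\text{for all }0\le j\le N.\tag5$$

Let $\mathcal T$ be the event that, for all $j,k$, the function $\varphi=h_j-h_k$ satisfies
$$\Big|\sum_i\varphi(Z_i)\Big|\le\lambda(\sigma_{jk}+1),\qquad\Big|\sum_i\varphi(Z_i)^2-\sigma_{jk}^2\Big|\le2\lambda(\sigma_{jk}+1).\tag6$$
Since $|\varphi|\le2$ and $N\le\tau^A$, the complement of $\mathcal T$ is negligible by (2).

**Proposition 5.** *For every $k\ge1$ we have $\beta_k\ge z_k/(2K_1)\ge\tau/(4K_1)$. Outside a negligible event, $k$ leads whenever $E_k$ occurs.*

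*Proof.* For $k\ge1$ the squared radius of $\mathcal B_k$ is at least $z_k\tau^{1-6a}/2\ge4K_1z_k\ge\log M$. By Lemma 11 and Markov's inequality,
$$|U_k-\mathbb EU_k|\le u_k:=z_k\tau^{-2a}\qquad\text{for all }0\le k\le N\tag7$$
outside a negligible event.

With probability at least $\tau^{-A}/2$, the event $E_k$ occurs and the resample selects a neighbor $g$ of the anchor given by Proposition 4. So there is an outcome at which this happens, (7) holds, and $Q\le\theta T$. At this outcome (4) gives $\Delta_g\ge z_k/K_1$ and $\sigma(g,c_k)^2\le K_1z_k$. In particular $g\in\mathcal B_k$, so $U_k=S(g)-S(c_k)$. The definition of $Q$ now yields
$$\beta_k\ge z_k+U_k-u_k\ge\Delta_g-\theta K_1z_k-\theta T-u_k\ge\frac{z_k}{2K_1},$$
where we used $T\le2z_k$. This proves the first claim.

For the second claim we may assume that $\mathcal T$ holds and, by Markov's inequality, that (7) fails with $\mathbb P^*$-probability at most $\varepsilon$. Suppose $E_k$ occurs. Since $K_1z_k\tau^{-4a}+\sqrt{K_1z_k}\le z_k\tau^{-3a}$, (3) and (4) give $\pi_D(\mathcal B_k)\ge1-\varepsilon$.

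Fix $j$. When the selected element lies in $\mathcal B_k$ we have $S(c_k)+U_k\le S(c_j)+U_j$. Writing $W$ for $S(c_k)-S(c_j)$ minus its conditional mean given $D$, we obtain
$$\mathbb P^*\big(W\le L_j-L_k+u_j+u_k\big)\ge1-2\varepsilon.\tag8$$
The variable $W$ has the form treated in Lemma 9(b), with
$$v^2=\sum_i\varphi(Z_i)^2-\frac1n\Big(\sum_i\varphi(Z_i)\Big)^2,\qquad\varphi=h_k-h_j.$$

If $\sigma_{jk}\ge\tau^{1/4}$, then (6) and $n\ge\tau$ give $v=(1+o(1))\sigma_{jk}$. The lemma shows that
$$\mathbb P^*(W\ge s\sigma_{jk})=\tau^{-1+10a+o(1)}>2\varepsilon.$$
If $\sigma_{jk}<\tau^{1/4}$, then $v\le2\tau^{1/4}$, and Chebyshev's inequality gives $\mathbb P^*(W\ge s\sigma_{jk}-\sqrt\tau)\ge1/2$.

In either case (8) forces $L_j-L_k\ge s\sigma_{jk}-\sqrt\tau-u_j-u_k$. By the first claim, this implies (5). ∎

A union bound over the $N$ clusters would still spoil the exponent. Instead we compare the probability that a cluster leads with the probability that it merely has the smallest score. The latter probabilities sum to at most one.

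**Proposition 6.** *The probability that some index $k\ge1$ leads is at most $3\tau^{-\gamma+12a\Gamma}$.*

*Proof.* Let $\mu(k)$ be the probability that $k$ is the smallest leading index, with $\mu(0)=0$. Let $\nu(k)$ be the probability that $k$ is the smallest index minimizing $L_0,\dots,L_N$. Write $\mathcal N(k,\rho)$ for the closed ball of radius $\rho$ about $k$ in the pseudometric
$$d(j,k)=\sigma_{jk}+|\beta_j-\beta_k|.$$
We first show that if $k\ge1$ and $\beta_k\tau^{-a}\le\rho\le\beta_k\tau^{-a/2}$, then
$$\mu\big(\mathcal N(k,\rho)\big)\le\tau^{-(1-11a)\gamma}\,\nu\big(\mathcal N(k,\lambda^3\rho)\big)+\tau^{-A-\Gamma-1}.\tag9$$

Suppose that $\mathcal T$ holds and that some $k'\in\mathcal N(k,\rho)$ leads. Since $\rho\ge1$, we have
$$|L_k-L_{k'}|\le2\lambda\rho,\qquad\sigma_{jk'}\ge\sigma_{jk}-\rho,\qquad(\beta_j+\beta_{k'})\tau^{-a}\le3\rho+|\beta_j-\beta_k|\tau^{-a}.$$
Therefore
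$$L_j-L_k\ge s\sigma_{jk}-3\lambda\rho-|\beta_j-\beta_k|\tau^{-a}\qquad\text{for all }j.\tag{10}$$
Let $\mathcal H$ be the set of data sets satisfying (10). It suffices to bound $P^n(\mathcal H\cap\mathcal T)$.

Put $h=h_0-h_k$. Taking $j=0$ in (10) shows that on $\mathcal H$,
$$\sum_ih(Z_i)=L_0-L_k+\beta_k\ge s\sigma_{0k}+\beta_k/2.$$
By (6) and Proposition 5, $\mathcal H\cap\mathcal T$ is empty unless $\sigma_{0k}\ge\sqrt\tau$, which we now assume.

Let $t=(s-2)/\sigma_{0k}=o(1)$ and define a probability measure by $d\tilde P=(1+th)\,dP$. On $\mathcal H\cap\mathcal T$,
$$\sum_i\log\big(1+th(Z_i)\big)\ge t\sum_ih(Z_i)-\frac{1+o(1)}2\,t^2\sum_ih(Z_i)^2\ge\Big(\frac12-o(1)\Big)s^2.$$
Consequently
$$P^n(\mathcal H\cap\mathcal T)\le\tau^{-(1-11a)\gamma}\,\tilde P^n(\mathcal H).\tag{11}$$

To bound $\tilde P^n(\mathcal H)$, draw independent pairs $(\tilde Z_i,Z_i)$ from a maximal coupling of $\tilde P$ and $P$. For $\varphi=h_j-h_k$, the sum $\sum_i(\varphi(\tilde Z_i)-\varphi(Z_i))$ has mean
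$$nt\int h\varphi\,dP\le t\sigma_{0k}\sigma_{jk}=(s-2)\sigma_{jk}.$$
On the event $\tilde Z_i\ne Z_i$, the two variables are distributed as $(\tilde P-P)_+$ and $(P-\tilde P)_+$. The variance of the sum is thus at most
$$2n\int\varphi^2\,d|\tilde P-P|=2nt\int|h|\varphi^2\,dP\le4t\sigma_{jk}^2.$$
Since $2\lambda\sqrt t\le1$, (2) shows that outside a negligible event the sum is at most $(s-1)\sigma_{jk}+\lambda$ for every $j$. If also $(\tilde Z_i)\in\mathcal H$, then the scores computed from $(Z_i)$ satisfy
$$L_j-L_k\ge\sigma_{jk}-x_j,\qquad x_j=4\lambda\rho+|\beta_j-\beta_k|\tau^{-a}.$$

Let $j$ minimize these scores. Then $\sigma_{jk}\le x_j$ and $|L_j-L_k|\le x_j$. If $(Z_i)\in\mathcal T$, it follows that
$$|\beta_j-\beta_k|\le x_j+\lambda(x_j+1)\le3\lambda x_j.$$
Substituting this into the definition of $x_j$ gives $x_j\le5\lambda\rho$, and so $d(j,k)\le20\lambda^2\rho\le\lambda^3\rho$. Thus $\tilde P^n(\mathcal H)$ exceeds $\nu(\mathcal N(k,\lambda^3\rho))$ by at most the probability of a negligible event. Together with (11), this proves (9).

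It remains to sum (9) over well chosen balls. Call $k$ *heavy* if $\mu(k)\ge\tau^{-A-\Gamma}$. The other indices have total $\mu$-mass at most $\tau^{-\Gamma}$. For a heavy $k$, consider the radii
$$\beta_k\tau^{-a}(2\lambda^3)^i,\qquad0\le i\le\lceil(A+\Gamma)/a\rceil,$$
all of which are allowed in (9). The $\mu$-mass of the ball cannot grow by a factor greater than $\tau^a$ at every step, since it would then exceed one. So one of these radii, say $\rho_k$, satisfies
$$\mu\big(\mathcal N(k,2\lambda^3\rho_k)\big)\le\tau^a\mu\big(\mathcal N(k,\rho_k)\big).$$

Go through the balls $\mathcal N(k,\lambda^3\rho_k)$ in decreasing order of radius, keeping each one that is disjoint from those already kept. Doubling the radii of the kept balls covers every heavy index, and their $\nu$-masses sum to at most one. By (9), the heavy indices have total mass at most
$$\tau^a\sum_{k\text{ kept}}\mu\big(\mathcal N(k,\rho_k)\big)\le\tau^{a-(1-11a)\gamma}+\tau^{-\Gamma}.$$
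Adding the remaining indices completes the proof. ∎

The four propositions now combine to give our main result.

**Theorem 7.** *Suppose that the losses $\ell_f$ take values in $[0,1]$, that (1) holds, and that $1/\Gamma\le\gamma\le\Gamma$. There is a constant $C_0=C_0(\Gamma,\kappa)$, and for each $\eta>0$ a constant $C=C(\Gamma,\kappa,\eta)$, such that for all $1\le B\le\infty$ and $T\ge C_0\log M$,*
$$\mathbb P(\mathcal E>T/n)\le C\min(T,B)^{-\gamma+\eta}.$$
*In particular there is $C'=C'(\Gamma,\kappa,\eta)$ such that, if $\delta\in(0,1)$ and $B\ge C'\delta^{-1/\gamma-\eta}$, then with probability at least $1-\delta$,*
$$R(\bar f)\le\min_{f\in F}R(f)+\frac{C_0\log M+C'\delta^{-1/\gamma-\eta}}n.$$

*Proof.* Since $\mathcal E\le1$ we may assume $T\le n$. Take $\tau=\min(T,B)$, and choose $a$ with $12a\Gamma\le\eta$. By enlarging $C$ we may assume that $\tau$ exceeds the required threshold. Propositions 4, 5 and 6 give
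$$\mathbb P(D\text{ has an anchor})\le5\tau^{-\gamma+12a\Gamma},\tag{12}$$
and the first claim follows from Proposition 3.

For the second claim, choose $\eta'>0$ with $(\gamma-\eta')(1/\gamma+\eta)\ge1$ for all $\gamma\in[1/\Gamma,\Gamma]$. Apply the first claim with $\eta'$ and $T=C_0\log M+C'\delta^{-1/\gamma-\eta}$, taking $C'$ large enough. ∎

The exponent cannot be improved, in either $T$ or $B$.

**Theorem 8.** *For all $\Gamma\ge1$ and $\eta>0$ there are $c,T_0>0$ with the following property. If $1/\Gamma\le\gamma\le\Gamma$, $T\ge T_0$ and $n\ge2T^2$, then there is a regression problem on $[0,1]$, with squared loss and two candidates, such that for all $1\le B\le\infty$,*
$$\mathbb P(\mathcal E>T/n)\ge c\min(T,B)^{-\gamma-\eta}.$$

*Proof.* Let $(X,Y)$ equal $(1,1)$ with probability $(T^2-2T)/n$, equal $(1,0)$ with probability $(T^2+2T)/n$, and equal $(0,0)$ otherwise. Take $f_1(x)=0$ and $f_2(x)=x$, so that $f_1$ is the better candidate. If $\bar f$ gives weight $u$ to $f_1$, then
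$$n\mathcal E=2(1-u)(2T-T^2u),$$
which exceeds $T$ when $u\le1/T$ and $T>2$.

Choose $a$ with $2a\Gamma\le\eta$, and set $\tau=\max\{T_0,\min(T,B)\}$ and $s^2=2(1+a)\gamma\log\tau$. The sum $\sum_i(\ell_{f_1}-\ell_{f_2})(Z_i)$ has mean $-4T$ and variance $\sigma^2=(2+o(1))T^2$. By Lemma 9(a), it is at least $s\sigma$ with probability $\tau^{-(1+a)\gamma+o(1)}$. As in the proof of Proposition 5, its centered sum of squares is $(1+o(1))\sigma^2$ outside a negligible event.

When both of these hold, Lemma 9(b) gives
$$\pi_D(f_1)\le\mathbb P^*\big(S(f_1)\le S(f_2)\big)\le\tau^{-1-a+o(1)}\le\frac1{2\tau}.$$
Now $\mathbb P^*(u>1/T)$ is at most $T\pi_D(f_1)$ by Markov's inequality, and for finite $B$ it is at most $B\pi_D(f_1)$ by a union bound. It is therefore at most $1/2$. For $T_0$ large enough we obtain $\mathbb P(\mathcal E>T/n)\ge\tau^{-(1+2a)\gamma}$, and the claim follows because $\tau\le T_0\min(T,B)$. ∎

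## 6 Discussion

Our results place bagging between the two families of procedures described in Section 2. Unlike exponential weighting, it is optimal at every fixed confidence level. Its dependence on $1/\delta$ is polynomial, however, whereas that of the star algorithm and $Q$-aggregation is logarithmic. Two design choices control this dependence.

1. **The resample size.** Suppose $B\ge n$. Integrating Theorem 7 gives $(\mathbb E\,\mathcal E_+^p)^{1/p}=O(\log M/n)$ for each fixed $p<\gamma$. Theorem 8 with $T=\sqrt{n/2}$ shows that this fails for $p>\gamma$. The usual bootstrap and half-sampling lie exactly on the boundary for the first moment.

2. **The number of resamples.** Confidence $1-\delta$ requires $\delta^{-1/\gamma+o(1)}$ resamples. With polynomially fewer, Theorem 8 shows that the excess risk can be of order $1/\sqrt n$ with probability greater than $\delta$.

The proof also bears on the use of bootstrap proportions as a measure of support for a selected model (Felsenstein, 1985). The bound (12) does not use (1), so it holds for every loss with values in $[0,1]$, including the classification error. A candidate with $\Delta_f\ge T$ and $\pi_D(f)\ge1-1/\tau$ is an anchor when $\tau$ is large. For $T\ge\max(\tau,C_0\log M)$, the probability that any such candidate exists is therefore at most $\tau^{-\gamma+o(1)}$, with no factor for the number of candidates.

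## 7 Conclusion

We have shown that bagged empirical risk minimization attains the optimal aggregation rate in probability, and we have found the exact exponent governing both its tail and the number of resamples it needs. No condition on the distribution or on the geometry of the dictionary is required.

We made no attempt to optimize the constants, which are large. The lower order factors in the tail, and the case of unbounded losses, remain open.

## References

Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. Moment inequalities for functions of independent random variables. *Annals of Probability*, 33, 2005.

Breiman, L. Bagging predictors. *Machine Learning*, 24, 1996a.

Breiman, L. Heuristics of instability and stabilization in model selection. *Annals of Statistics*, 24, 1996b.

Bühlmann, P. and Yu, B. Analyzing bagging. *Annals of Statistics*, 30, 2002.

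Erdős, P. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2, 1964.

Felsenstein, J. Confidence limits on phylogenies: an approach using the bootstrap. *Evolution*, 39, 1985.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Høgsgaard, M. M., Rebeschini, P., and Wegel, T. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

Hung, K. and Fithian, W. Rank verification for exponential families. *Annals of Statistics*, 47, 2019.

Juditsky, A., Rigollet, P., and Tsybakov, A. B. Learning by mirror averaging. *Annals of Statistics*, 36, 2008.

Krogh, A. and Vedelsby, J. Neural network ensembles, cross validation, and active learning. *NIPS 7*, 1995.

Larsen, K. G. Bagging is an optimal PAC learner. *COLT*, 2023.

Lecué, G. and Mendelson, S. Aggregation via empirical risk minimization. *Probability Theory and Related Fields*, 145, 2009.

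Lecué, G. and Mendelson, S. On the optimality of the aggregate with exponential weights for low temperatures. *Bernoulli*, 19, 2013.

Lecué, G. and Rigollet, P. Optimal learning with $Q$-aggregation. *Annals of Statistics*, 42, 2014.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Leighton, T. and Rao, S. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 1999.

Maillard, G., Arlot, S., and Lerasle, M. Aggregated hold-out. *Journal of Machine Learning Research*, 22, 2021.

Tsybakov, A. B. Optimal rates of aggregation. *COLT*, 2003.

## A Technical results

**Lemma 9.** *Let $n\ge\tau$, and let $y>0$ be such that $y^2$ lies between two fixed positive multiples of $\log\tau$.*

*(a) If $W$ is a sum of independent centered variables bounded by a constant, with variance $\varsigma^2\ge\tau^{1/3}$, then $\mathbb P(W\ge y\varsigma)=e^{-(1+o(1))y^2/2}$.*

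*(b) Let $x_1,\dots,x_n\in[-2,2]$ sum to zero, let $v^2=\sum_ix_i^2$, and let $W=q^{-1}\sum_lx_{i_l}$ for a resample $\mathbf i$. Then $\operatorname{Var}W\le2\gamma v^2$. If $v\ge\tau^{1/5}$, then $\mathbb P(W\ge y\sqrt\gamma\,v)=e^{-(1+o(1))y^2/2}$.*

*Proof.* In (a) we have $y\to\infty$ and $y/\varsigma\to0$. The upper bound is Bernstein's inequality. The lower bound is Kolmogorov's converse inequality (Ledoux & Talagrand, 1991, Lemma 8.1). For summands bounded by $b$ and any $\epsilon>0$, it states that $\mathbb P(W>y\varsigma)\ge e^{-(1+\epsilon)y^2/2}$, provided $y$ is large enough and $yb/\varsigma$ is small enough in terms of $\epsilon$.

For bootstrapping, the variable $W$ in (b) is a sum of independent terms and has variance $\gamma v^2$, so (a) applies.

For subsampling the variance is $\gamma v^2n/(n-1)$. Take the subsample to be the first $m$ indices in a random ordering. Let $m'\sim\operatorname{Binomial}(n,q)$ be independent of the ordering, and define $W'$ as $q^{-1}$ times the sum of $x_i$ over the first $m'$ indices. Then $W'=q^{-1}\sum_i(\xi_i-q)x_i$ with independent Bernoulli$(q)$ variables $\xi_i$. It has variance $\gamma v^2$, and (a) applies to it.

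Outside a negligible event, $|m'-m|\le\lambda\sqrt n$. Given $m'$, the variable $q(W-W')$ is, up to sign, a sum of $|m'-m|$ of the $x_i$ drawn without replacement. Bernstein's inequality remains valid for such sums (Hoeffding, 1963, Theorem 4). Outside a negligible event we therefore have
$$q|W-W'|\le\lambda\big(\sqrt\lambda\,n^{-1/4}v+1\big)=o(v),$$
so the estimate for $W'$ transfers to $W$. ∎

**Lemma 10.** *There is $c_0=c_0(\Gamma)\in(0,1]$ such that $\mathbb Ee^{c_0\theta Q}\le M^2$ for every choice of $\theta\in(0,1]$ in the definition of $Q$.*

*Proof.* Fix $f,g$, and let $\varphi$ be $\ell_g-\ell_f$ minus its mean. Then $|\varphi|\le2$ and
$$(\Delta_f-\Delta_g)-\big(S(f)-S(g)\big)=q^{-1}\sum_l\varphi(Z_{i_l}).$$
We claim that for $0\le t\le q/2$ and some $C=C(\Gamma)$,
$$\mathbb E\exp\Big(\frac tq\sum_l\varphi(Z_{i_l})\Big)\le e^{Ct^2\sigma(f,g)^2}.$$
For subsampling the terms are independent, and we use $e^x\le1+x+x^2$ for $|x|\le1$. For bootstrapping, the expectation given $D$ equals
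$$\Big(\frac1n\sum_ie^{t\varphi(Z_i)/q}\Big)^m\le\prod_i\exp\big(q(e^{t\varphi(Z_i)/q}-1)\big).$$
The factors are independent, and $\exp(q(e^x-1))\le1+qx+C'x^2$ for $|x|\le1$, with $C'$ depending only on $\Gamma$. This proves the claim.

Now take $t=c_0\theta$ with $c_0=\min\{1/C,\,1/(2+2\Gamma)\}$, and sum over the $M^2$ pairs. ∎

The last lemma shows that the overfitting within a cluster is nearly deterministic. Its mean can be of order $r\sqrt{\log M}$, but its fluctuations are only of order $r$. This is why $\log M$ enters Theorem 7 additively.

**Lemma 11.** *Let $c\in F$ and $r^2\ge\log M$. Put $\mathcal B=\{g:\sigma(g,c)\le r\}$ and $U=\min_{g\in\mathcal B}S(g)-S(c)$. Then $\|U-\mathbb EU\|_p\le C_pr$ for every $p\ge2$, where $C_p$ depends only on $p$ and $\Gamma$.*

*Proof.* We use the following consequence of Theorems 2 and 4 of Boucheron et al. (2005). Let $\Phi$ be a function of independent variables, and let $\Phi^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Put $V=\sum_i\mathbb E'(\Phi-\Phi^{(i)})_+^2$, where $\mathbb E'$ integrates over the copies. If $|\Phi-\Phi^{(i)}|\le b$ for all $i$, then
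$$\|\Phi-\mathbb E\Phi\|_p\le C_p\big(\|V\|_{p/2}^{1/2}+b\big).\tag{13}$$

Let $\varphi_g$ be $\ell_c-\ell_g$ minus its mean, so that $|\varphi_g|\le2$ and $n\mathbb E\varphi_g^2\le r^2$ for $g\in\mathcal B$. There are deterministic numbers $e_g$ such that
$$\Phi:=-qU=\max_{g\in\mathcal B}\Big\{e_g+\sum_l\varphi_g(Z_{i_l})\Big\}.$$
Let $\hat g$ attain the maximum, and put $H=\max_{g\in\mathcal B}\sum_{i=1}^n\varphi_g(Z_i)^2$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{H/4}\le Me^{r^2/2}$, and hence $\|H\|_p\le C_pr^2$.

For subsampling, $\Phi$ is a function of $m$ independent observations. Evaluating the maximum defining $\Phi^{(l)}$ at $\hat g$ gives $V\le2H+2r^2$, and (13) applies with $b=4$.

For bootstrapping we apply (13) twice. First condition on $D$ and regard $\Phi$ as a function of the $m$ independent indices. The same comparison gives $V\le2H^*+2qH$, where $H^*=\max_{g\in\mathcal B}\sum_l\varphi_g(Z_{i_l})^2$ satisfies $\mathbb E^*e^{H^*/4}\le Me^{qH/2}$. Thus
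$$\mathbb E^*|\Phi-\mathbb E^*\Phi|^p\le C_p(H+r^2)^{p/2},$$
and so $\|\Phi-\mathbb E^*\Phi\|_p\le C_pr$.

Next regard $\Psi=\mathbb E^*\Phi$ as a function of $Z_1,\dots,Z_n$. If $n_i$ counts the occurrences of $i$ in the resample, then
$$\Psi-\Psi^{(i)}\le\mathbb E^*\big[n_i\big(\varphi_{\hat g}(Z_i)-\varphi_{\hat g}(Z_i')\big)\big].$$
Here $\hat g$ does not depend on the copy $Z_i'$, and $\mathbb E^*n_i^2\le q+q^2$. The Cauchy–Schwarz inequality gives $V\le(q+q^2)(2H+2r^2)$, and (13) applies with $b=4q$. Hence $\|\Psi-\mathbb E\Psi\|_p\le C_pr$. Adding the two bounds and dividing by $q$ completes the proof. ∎
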